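# A Short Proof of Full Convergence for a Reduced Jacobian Scheme in Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

El Maghri and Elboulqe proved that their FC-RJM scheme converges to a Pareto KKT-stationary point when the criteria are $C^1$ and quasiconvex, the feasible polyhedron is nondegenerate, the basis property holds, the iterates are bounded and the basis changes finitely often. They also proved a converse for Wolfe's pivoting criterion. We derive both statements from one inequality for the search direction, using nothing beyond elementary calculus and linear algebra. The argument also shows that, with Wolfe's criterion applied whenever a basic variable vanishes, finiteness of the basis changes follows from the other assumptions.

Keywords: multicriteria optimization; reduced Jacobian method; quasiconvexity; full convergence; basis change

AMS Subject Classification: 90C29; 90C30; 90C52

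## 1 Introduction

Descent methods for multicriteria problems, which go back to Mukai [11] and to Fliege and Svaiter [9], improve all the criteria at each step. Their standard analysis shows that accumulation points are stationary. Since stationary points usually form a continuum, convergence of the whole sequence is a separate question.

For steepest descent, this question was treated by Burachik et al. [5] in the convex case and by Kiwiel and Murty [10] in the quasiconvex case. For multiobjective projected gradients with quasiconvex criteria, see Bello Cruz et al. [1, 2]. Under linear constraints, El Maghri and Elboulqe extended Wolfe's reduced gradient method [14] to several criteria in [6], and they later treated nonlinear constraints in [8]. Their variant FC-RJM [7], which for one criterion is a scheme of Wang [12, 13], has the full convergence property [7, Theorem 4.2].

The proof in [7] goes through a characterization of the solutions of the direction subproblem, a proposition on descent directions, a global convergence theorem and a distance estimate. It also quotes a characterization of stationarity and one of quasiconvexity. The related proofs in [1, 3] rest on quoted results on quasi-Fejér sequences and on the stationarity of accumulation points or the continuity of the direction map.

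In this paper we prove the theorem of [7] from the single inequality of Lemma 3.1. Tested at the current iterate, this inequality gives descent. Tested at an accumulation point, it gives a nonincreasing quantity that involves only one criterion and forces convergence. Stationarity of the limit is then checked by doubling the steplength. We need no theorem of the alternative, no summability argument and no continuity property of the subproblem's solutions. We also need neither a lower bound on the maximal feasible steps nor the double limit of [7, Theorem 4.1].

The ingredients have precedents, and our contribution is the shorter route through them. The projection estimate behind Lemma 3.1 appears in [1, Lemma 4.1] and [7, Lemma 4.1]. The latter also contains our monotone quantity, with the sum of the criteria in place of one of them. For convex problems, [3, Lemma 4.1 and Theorem 4.4] obtains descent and a distance estimate from a common inequality, and proves convergence before stationarity. Examining the last rejected Armijo step is classical [4, Section 1.2]. Corollary 4.1, which removes the finiteness assumption under Wolfe's criterion, is not in [7]. We have not seen [12, 13] and claim no priority for it in the case of one criterion.

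## 2 FC-RJM outline

Let $A\in\mathbb R^{m\times n}$ have rank $m<n$, let $S=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}$, and let $F=(f_1,\dots,f_r):\mathbb R^n\to\mathbb R^r$ be $C^1$ on $S$, with Jacobian $JF$. Inequalities, minima and positive parts $\lfloor\cdot\rfloor_+$ of vectors are taken componentwise. The problem is
$$(MOP)\qquad \underset{x\in S}{\rm Min}\ F(x).$$
Write $\Lambda=\{\lambda\in\mathbb R^r_+:\sum_j\lambda_j=1\}$. A point $x\in S$ is *Pareto KKT-stationary* if there are $\lambda\in\Lambda$, $u\in\mathbb R^n_+$ and $v\in\mathbb R^m$ with
$$JF(x)^T\lambda+A^Tv=u,\qquad u\cdot x=0.$$
The map $F$ is *quasiconvex* on $S$ if all the sets $\{x\in S:F(x)\le y\}$, $y\in\mathbb R^r$, are convex.

A *basis* is a set $B$ of $m$ indices with $A_B$ invertible, and $N$ always denotes its complement. We assume throughout that $S$ is *nondegenerate*: each $x\in S$ has a basis with $x_B>0$. The *reduced Jacobian*
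$$U_N(x)=JF_N(x)-JF_B(x)A_B^{-1}A_N$$
satisfies $JF(x)h=U_N(x)h_N$ whenever $Ah=0$.

For any basis $B$, any $x\in S$ and any $\lambda\in\Lambda$,
$$\min\big(x_N,\ U_N(x)^T\lambda\big)=0\quad\Longrightarrow\quad x\text{ is Pareto KKT-stationary}.\tag{1}$$
Indeed, $v=-(A_B^{-1})^TJF_B(x)^T\lambda$ gives $u_B=0$ and $u_N=U_N(x)^T\lambda$, so $u\ge0$ and $u\cdot x=0$.

The direction at $x$ is computed from a solution $\lambda(x)$ of
$$(\mathcal P_x)\qquad \underset{\lambda\in\Lambda}{\rm Min}\ \ \tfrac12\big\|\lfloor x_N-U_N(x)^T\lambda\rfloor_+\big\|^2+x_N\cdot U_N(x)^T\lambda$$
by the formulas
$$g=U_N(x)^T\lambda(x),\qquad d_N=\lfloor x_N-g\rfloor_+-x_N=-\min(x_N,g),\qquad d_B=-A_B^{-1}A_Nd_N.\tag{2}$$
Fix $\beta\in\,]0,1[$. We call $t\in\,]0,1]$ *admissible* if
$$x+td\in S\qquad\text{and}\qquad F(x+td)<F(x)+\beta t\,JF(x)d.\tag{3}$$
Since $Ad=0$ and $x_N+d_N\ge0$, the first condition amounts to $x_B+td_B\ge0$. This is the bound $t\le\bar t$ of [7].

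**Algorithm FC-RJM [7]:**

1. Start from $x\in S$ and a basis $B$ with $x_B>0$.
2. Compute $d$ by (2). If $d_N=0$, stop; $x$ is stationary by (1).
3. Take the largest admissible $t$ in $\{1,\frac12,\frac14,\dots\}$ and replace $x$ by $x+td$.
4. If a basic variable is now zero, replace $B$ by a basis with $x_B>0$. Return to Step 2.

We say that *Wolfe's criterion* is used if, in Step 4, the entering columns are picked in decreasing order of their variables, skipping those that would create a linear dependence. Whether or not some old columns are kept, such a selection is complete once it has examined all the columns of some basis. Hence it has the following property, which is the only one we use:

$(\mathcal W)$ An index $i$ does not enter at $x$ if there is a basis $B'$ with $x_l>x_i$ for all $l\in B'$.

## 3 An inequality for the FC-RJM direction

**Lemma 3.1** *Let $d$ be given by (2) at $x\in S$. If $z\in S$ and $JF(x)(z-x)\le0$, then*
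$$\nabla f_j(x)\cdot d+d_N\cdot(x_N+d_N-z_N)\le0\qquad(j=1,\dots,r).\tag{4}$$

**Proof** The objective of $(\mathcal P_x)$ has gradient $-U_N(x)d_N=-JF(x)d$ at $\lambda(x)$. Its derivative towards the $j$th vertex of $\Lambda$ is nonnegative, which means that $\nabla f_j(x)\cdot d\le g\cdot d_N$.

For each $i\in N$, we have $(g_i+d_i)(x_i+d_i-z_i)\le0$. Indeed, either $d_i=-g_i$, or $d_i=-x_i$ with $g_i>x_i$, and then the product is $-(g_i-x_i)z_i$. Summing over $i$ gives
$$g\cdot d_N+d_N\cdot(x_N+d_N-z_N)\le g\cdot(z_N-x_N)=\lambda(x)\cdot JF(x)(z-x)\le0.\qquad\square$$

The choice $z=x$ yields
$$\nabla f_j(x)\cdot d\le-\|d_N\|^2\qquad(j=1,\dots,r).\tag{5}$$
Thus, if $x_B>0$ and $d_N\ne0$, all small $t>0$ are admissible. So Step 3 is well defined, and it decreases every criterion.

## 4 Convergence analysis

As in [7], we consider an infinite run of the algorithm, and write $x^k$, $B_k$, $d^k$, $t_k$ for the data of iteration $k$. The *basis property* is the following hypothesis:

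$(\mathcal H)$ If a subsequence of $(x^k)$ along which $B_k=B$ tends to a point $x^*$ that is not Pareto KKT-stationary, then $x^*_B>0$.

In [7] this is required of every basis $B$ with $x_B^k>0$ along the subsequence, which implies the form above.

### 4.1 Full convergence

**Lemma 4.1** *Assume that $F$ is quasiconvex on $S$ and that $x^*$ is an accumulation point of $(x^k)$. For a basis $B$, put*
$$V_B(x)=f_1(x)-f_1(x^*)+\frac\beta2\|x_N-x_N^*\|^2 .$$
*Then $V_B(x^{k+1})\le V_B(x^k)$ whenever $B_k=B$. Moreover, along any subsequence, $V_B(x^k)\to0$ iff $x^k\to x^*$.*

**Proof** Since $F(x^k)$ decreases, $F(x^*)\le F(x^k)$ for all $k$. Both terms of $V_B(x^k)$ are therefore nonnegative. As $x_B$ is an affine function of $x_N$ on $S$, the last assertion follows.

By quasiconvexity, $F\le F(x^k)$ on the segment $[x^k,x^*]$, so $JF(x^k)(x^*-x^k)\le0$. Let $B_k=B$. Expanding the square, and using (3), $t_k\le1$ and then (4) with $z=x^*$, we get
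$$V_B(x^{k+1})-V_B(x^k)\le\beta t_k\Big(\nabla f_1(x^k)\cdot d^k+d^k_N\cdot(x^k_N-x_N^*)+\|d^k_N\|^2\Big)\le0.\qquad\square$$

The next statement is [7, Theorem 4.2]. There, the convergence assumption in (ii) is conveyed by the word "conversely" and is used in the proof.

**Theorem 4.1** *Assume that $S$ is nondegenerate and $F$ is quasiconvex on $S$, and let $(x^k)$ be generated by FC-RJM.*

(i) *If $(x^k)$ is bounded and the basis changes finitely often, then $(x^k)$ converges. Under $(\mathcal H)$, its limit is Pareto KKT-stationary for (MOP).*

(ii) *Conversely, if $(x^k)$ converges and Wolfe's criterion is used, then the basis changes finitely often.*

**Proof** (i) Let $B$ be the final basis and $x^*$ an accumulation point. By Lemma 4.1, $V_B(x^k)$ is eventually nonincreasing and has a subsequence tending to $0$. Hence $V_B(x^k)\to0$, that is, $x^k\to x^*$.

Suppose that $x^*$ is not stationary, so that $x_B^*>0$ by $(\mathcal H)$. Take limits along a subsequence on which $\lambda(x^k)\to\lambda^*\in\Lambda$. By (2), $d^k\to d^*$ with
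$$d_N^*=-\min\big(x_N^*,U_N(x^*)^T\lambda^*\big),$$
and $d^*_N\neq0$ by (1). Since $t_kd^k=x^{k+1}-x^k\to0$, we get $t_k\to0$.

For large $k$ in this subsequence, $2t_k\le1$. The point $x^k+2t_kd^k$ tends to $x^*$, so its basic part is eventually positive and it lies in $S$. By the mean value theorem, the continuity of $\nabla f_j$ and (5), for each $j$,
$$\frac{f_j(x^k+2t_kd^k)-f_j(x^k)}{2t_k}-\beta\,\nabla f_j(x^k)\cdot d^k\ \longrightarrow\ (1-\beta)\,\nabla f_j(x^*)\cdot d^*\le-(1-\beta)\|d_N^*\|^2<0.$$
So $2t_k$ is eventually admissible, contrary to the choice of $t_k$.

(ii) Let $x^*$ be the limit and $Z=\{i:x_i^*=0\}$. By nondegeneracy, some basis is disjoint from $Z$. At points of $S$ near $x^*$, the variables outside $Z$ are positive and exceed all those in $Z$. A basis change at such a point removes a zero variable, whose index must lie in $Z$, and by $(\mathcal W)$ it brings in no index of $Z$. Therefore
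$$\text{each basis change made near }x^*\text{ strictly lowers }|B\cap Z|.\tag{6}$$
Once the iterates stay near $x^*$, at most $m$ further changes can occur. $\square$

**Remark 4.1** The proof uses only that $t_k$ is admissible and $2t_k$ is not. It therefore also covers halving from the smaller of $1$ and the largest feasible step.

**Remark 4.2** The stationarity argument in (i) also proves the global convergence theorem [7, Theorem 4.1], which assumes $(\mathcal H)$ but not quasiconvexity. Given an accumulation point, apply the argument to a subsequence that converges to it with constant basis. The only change is that $t_k\to0$ now follows from $\beta t_k\|d^k_N\|^2\le f_1(x^k)-f_1(x^{k+1})\to0$.

### 4.2 Wolfe's criterion without the convergence assumption

This subsection goes beyond the theorem of [7].

**Corollary 4.1** *Assume that $S$ is nondegenerate, $F$ is quasiconvex on $S$, and Wolfe's criterion is used in Step 4. If $(x^k)$ is bounded, then the basis changes finitely often and $(x^k)$ converges. Under $(\mathcal H)$, its limit is Pareto KKT-stationary for (MOP).*

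**Proof** Let $x^*$ be an accumulation point and $Z=\{i:x_i^*=0\}$. The proof of (6) did not use convergence, so (6) holds at $x^*$. Call a basis $B$ *recurrent* if $x^k\to x^*$ along some infinite set $K$ on which $B_k=B$. There are finitely many bases, so a recurrent one exists. Choose a recurrent $B$ with $|B\cap Z|$ least, together with a corresponding set $K$.

Suppose that the basis changes infinitely often. For $k\in K$, let $l(k)$ be the first $l>k$ with $B_l\ne B$. Lemma 4.1 gives
$$0\le V_B(x^{l(k)})\le V_B(x^k)\to0,$$
and hence $x^{l(k)}\to x^*$. Some basis $B'$ equals $B_{l(k)}$ for infinitely many $k\in K$. It is recurrent, and $|B'\cap Z|<|B\cap Z|$ by (6), a contradiction. So the basis changes finitely often, and Theorem 4.1(i) applies. $\square$

**Remark 4.3** Theorem 4.1(ii) and Corollary 4.1 rely on Step 4, which keeps the basis as long as $x_B>0$. The proof in [7] relies on this too, and it cannot be dropped. Take $S=\{x\ge0:x_1+x_2=2\}$, $r=1$, $f_1(x)=\frac34(x_1-1)^2$, $\beta<\frac14$ and $x^0=(\frac32,\frac12)$, and make the larger variable basic at every iteration. Then $t_k=1$ and $x_1^k=1+\frac12(-\frac12)^k$. The sequence converges, but the basis alternates forever.
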